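# Consistency for functional parameters under θ-augmentation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Stephens (2022) reweight a nonparametric prior so that a functional parameter receives a prescribed marginal distribution. They derive the posterior and argue that it is consistent, in particular for solutions of estimating equations. We give a short proof of these results. The posterior comes from one factorization, with no dominating measure. Consistency comes from the signs of the estimating equation at two points. Signs are unaffected by normalization, so the Dirichlet process case needs only the strong law of large numbers for a random walk. We also show that the original assertions need two corrections: a lower bound on a normalizing constant and, for vector parameters under the Dirichlet process, more than pointwise integrability.

*Keywords:* Dirichlet process; Estimating equation; Posterior consistency.

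## 1 Introduction

We study Bayesian inference for a finite-dimensional functional $\theta(F)$ of the distribution $F$ of independent, identically distributed observations. The leading example is the solution $t$ of an estimating equation $\int g(x,t)\,dF(x)=0$. A nonparametric prior for $F$ determines a prior for $\theta$, which need not be the one the analyst holds. The θ-augmentation of Meng and Stephens (2022) removes the discrepancy by multiplying a *proposal* prior by a weight $m(\theta(F))$. The same construction appears earlier as the marginally specified prior of Kessler, Hoff and Dunson (2015, Lemma 1).

Meng and Stephens number no theorems. We take their main theorem to comprise the formulas for the augmented prior and posterior, the transfer of consistency from the proposal, and consistency for estimating equations under weakly consistent and Dirichlet process proposals. They derive the posterior from the likelihood, which requires domination. They locate the root using level sets of the population equation, their points nearest to the true root, an auxiliary exponent and a modulus of convergence. For the Dirichlet process they then invoke the posterior limit theory in Ghosal and van der Vaart (2017, Theorem 4.16 and Proposition 4.3).

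Part of this can be shortened by known means. Trapping a root between two fixed points is the classical argument for Z-estimators (van der Vaart, 1998, Lemma 5.10), and we borrow it. Applying that lemma to posterior draws still requires a limit theorem for posterior integrals. It also requires the integrated equation to be continuous or monotone, which pointwise integrability does not ensure. Luo, Stephens, Graham and McCoy (2021, Theorem 1) prove a related result for minimizers of an expected loss, but with a compact parameter space, integrable envelopes and convergence in probability.

Our simplification is to read the two signs from an *unnormalized* posterior draw. For the Dirichlet process, the integrals under these draws form a random walk in the sample size. No posterior limit theorem, moment calculation or truncation is then needed. The gamma representation behind this is due to Ferguson (1973). In normalized form it is familiar from the Bayesian bootstrap (Rubin, 1981; Newton and Raftery, 1994), and it is the starting point of Ray and van der Vaart (2021, Eqn. (2.1)).

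Section 2 derives the prior and posterior and states the consistency results, and Section 3 discusses them. Appendix A contains the consistency proofs. Appendix B gives counterexamples to the uncorrected assertions and is not used in any proof.

## 2 Theory of θ-augmentation without domination

### 2.1 The augmented model

Let $\mathcal F$ be a Borel set of distributions on a Polish space $\mathcal X$, let $\theta:\mathcal F\to\Theta\subseteq\mathbb R^d$ be measurable, and let $\Pi$ be the proposal prior on $\mathcal F$. For a measurable weight $m\ge0$ with $0<Z=\int m(\theta)\,d\Pi<\infty$, the augmented prior is
$$
\Pi^\star(dF)=Z^{-1}m(\theta(F))\,\Pi(dF).
$$
Suppose that under $\Pi$ the parameter has density $q$ with respect to a measure $\lambda$, such as Lebesgue or counting measure. Let $p$ be a probability density that vanishes wherever $q$ does. The choice $m=p/q$ gives $Z=1$ and
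$$
\Pi^\star(\theta\in B)=\int_B mq\,d\lambda=\int_B p\,d\lambda . \tag{1}
$$
Thus $\theta$ has the prescribed prior.

### 2.2 The posterior and its consistency

Let $M_n$ be the marginal law of $x=(x_1,\dots,x_n)$ under the proposal. Fix a version $\Pi_n=\Pi(\cdot\mid x)$ of the proposal posterior, carried by $\mathcal F$ so that $\theta$ is defined, and put $Z_n=\int m(\theta)\,d\Pi_n$. By the definition of a posterior, $\Pi(dF)F^n(dx)=\Pi_n(dF)M_n(dx)$. Multiplying by $m(\theta(F))/Z$ gives
$$
\Pi^\star(dF)\,F^n(dx)=\frac{m(\theta(F))\,\Pi_n(dF)}{Z_n}\cdot\frac{Z_n\,M_n(dx)}{Z}.
$$
The second factor is the law of the data under the augmented model, and it gives probability one to $\{0<Z_n<\infty\}$. The first factor is therefore the augmented posterior:
$$
\Pi_n^\star(dF)=Z_n^{-1}\,m(\theta(F))\,\Pi_n(dF). \tag{2}
$$
In dominated models this agrees with Bayes' rule. If $m=p/q$ and $\theta$ has density $q_n$ under $\Pi_n$, its density under $\Pi_n^\star$ is proportional to $(q_n/q)\,p$.

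Now let $X_1,X_2,\dots$ be independent with law $F_0\in\mathcal F$, and put $\theta_0=\theta(F_0)$. A posterior is *consistent for $\theta$* if, almost surely, the mass it gives to $\{\theta\in U\}$ tends to one for every neighbourhood $U$ of $\theta_0$. It is *weakly consistent* if the same holds for every weak neighbourhood of $F_0$. For a Dirichlet process $\mathrm{DP}(\alpha)$ with finite nonzero base measure $\alpha$, we use the usual version $\Pi_n=\mathrm{DP}(\alpha+\sum_{i\le n}\delta_{X_i})$ (Ferguson, 1973).

For a scalar estimating equation, let $\Theta$ be an interval and let $g(x,t)$ be measurable in $x$ and continuous in $t$. Write $h_F(t)=\int g(x,t)\,dF(x)$ and $h_0=h_{F_0}$. The conditions are:

* **(E1)** For each $F\in\mathcal F$, every $g(\cdot,t)$ is $F$-integrable and $\theta(F)$ is the only zero of $h_F$.
* **(E2)** $h_0(\theta_0-\delta)\,h_0(\theta_0+\delta)<0$ for all small $\delta>0$.
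* **(E3)** Either every $h_F$ is continuous, which is automatic for bounded $g$, or $\mathcal F$ contains the finitely supported distributions.

These conditions ask no more than the original argument does. Meng and Stephens define $\theta(F)$ as the solution set and treat it as a point, and they assume integrability and the sign change. They also define $\theta$ on all distributions and use continuity of $h_F$, whereas (E3) asks for only one of these.

**Theorem.**

1. *For any functional in any dimension, suppose that $\Pi_n$ is consistent for $\theta$ and $m$ is bounded. Then $\Pi_n^\star$ is consistent for $\theta$, provided that*
$$
\liminf_{n\to\infty}Z_n>0\quad\text{almost surely.} \tag{3}
$$
*Condition (3) holds whenever $m$ is bounded away from zero near $\theta_0$.*

2. *If, in addition, $m$ is continuous and positive at $\theta_0$, then $\|\Pi_n^\star-\Pi_n\|_{\mathrm{TV}}\to0$ almost surely.*

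3. *Under (E1)–(E3), $\Pi_n$ is consistent for $\theta$, so that parts 1 and 2 apply, in each of the following cases:*

   *(a) $\Pi_n$ is weakly consistent and each $g(\cdot,t)$ is bounded and continuous;*

   *(b) $\Pi$ is a Dirichlet process, with no boundedness condition on $g$.*

Condition (3) is absent from the original statement, whose proof omits the factor $Z_n^{-1}$ in (2). Without it the conclusion is false in both (a) and (b), even for a dominated proposal and a bounded, strictly positive weight (Models B.1 and B.2). Part 2 makes rigorous the original informal argument that the two posteriors have the same normal approximation.

### 2.3 Vector parameters and partial specification

Equations (1) and (2) and parts 1 and 2 hold in every dimension. If $\theta=(T_1,T_2)$ and only the prior of $T_1$ is prescribed, the weight $p_{T_1}/q_{T_1}$ turns the joint density $q$ into $p_{T_1}q_{T_2\mid T_1}$. Taking $g(x,t)=t-k(x)$ in part 3, one coordinate at a time, covers vectors of moments and continuous functions of them.

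Meng and Stephens treat only scalar equations, describing this as no loss of generality. For coupled systems, however, their Dirichlet process assertion fails (Model B.3). In the following version, the sign change is replaced by its analogue in $\mathbb R^d$, a nonzero Brouwer degree. This holds, for example, if $h_0$ has an invertible derivative at $\theta_0$.

**Proposition.** *Let $g:\mathcal X\times\Theta\to\mathbb R^d$ be continuous and satisfy (E1), with $\theta_0$ interior to $\Theta\subseteq\mathbb R^d$. Suppose that either*

*(a) $\Pi_n$ is weakly consistent and $g$ is bounded; or*

*(b) $\Pi$ is a Dirichlet process and, for some $r>0$, the envelope $\sup_{|t-\theta_0|\le r}|g(\cdot,t)|$ is integrable under $F_0$ and under $\Pi$-almost every $F$.*

*If $h_0$ has nonzero degree on small balls about $\theta_0$, then $\Pi_n$ is consistent for $\theta$.*

## 3 Discussion and conclusion

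Consistency for a scalar equation is decided by one event: that $h_F$ has opposite signs at $\theta_0-\delta$ and $\theta_0+\delta$. For bounded continuous $g$, this event is itself a weak neighbourhood of $F_0$. For the Dirichlet process, it occurs eventually because a random walk eventually takes the sign of its nonzero drift. The prior supplies only the starting point of the walk, so $g(\cdot,t)$ need not be integrable under the base measure.

Meng and Stephens ask whether domination can be relaxed. Equation (2) shows that it can be removed, so the base measure need not be discretized. The calculation is an instance of the abstract Bayes formula, familiar from filtering (Kallianpur and Striebel, 1968). Part 2 is likewise a form of the classical merging of posteriors (Ghosh and Ramamoorthi, 2003, Section 1.3).

## Appendix A Asymptotics

### Transfer from the proposal: parts 1 and 2

By (2), for every neighbourhood $U$ of $\theta_0$,
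$$
\Pi_n^\star(\theta\notin U)\le \frac{\sup m}{Z_n}\,\Pi_n(\theta\notin U),
$$
which tends to zero under (3). If $m\ge c>0$ on a neighbourhood $V$ of $\theta_0$, then $Z_n\ge c\,\Pi_n(\theta\in V)\to c$. This proves part 1.

For part 2, consistency gives $\varepsilon_n=\int|m(\theta)-m(\theta_0)|\,d\Pi_n\to0$, because $m$ is bounded and continuous at $\theta_0$. Since $|Z_n-m(\theta_0)|\le\varepsilon_n$,
$$
\int\left|\frac{m(\theta)}{Z_n}-1\right|d\Pi_n\le\frac{2\varepsilon_n}{Z_n}\to0. \qquad\blacksquare
$$

### Estimating equations with a weakly consistent proposal: part 3(a)

Fix a small $\delta>0$, put $a=\theta_0-\delta$ and $b=\theta_0+\delta$, and let
$$
A=\{F\in\mathcal F:\ h_F(a)\,h_F(b)<0\}.
$$
Every $F\in A$ satisfies $a<\theta(F)<b$. If $h_F$ is continuous, this follows from the intermediate value theorem and (E1).

Under the other alternative of (E3), recall that the mean of an integrable $\mathbb R^k$-valued function is a convex combination of finitely many of its values (Richter, 1957; Bayer and Teichmann, 2006). Hence some finitely supported $F'$ has $h_{F'}=h_F$ at the three points $a$, $b$ and $\theta(F)$. Then $F'\in A$, $\theta(F')=\theta(F)$ and $h_{F'}$ is continuous, so the first case applies.

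Letting $\delta$ run through a sequence tending to zero, it therefore suffices in both (a) and (b) to show that $\Pi_n(A)\to1$ almost surely. In case (a) this is immediate, since $A$ is weakly open and contains $F_0$ by (E2). $\blacksquare$

### Estimating equations with a Dirichlet process proposal: part 3(b)

Take $Q\sim\mathrm{DP}(\alpha)$, $T\sim\mathrm{Gamma}(\alpha(\mathcal X),1)$ and standard exponential variables $W_1,W_2,\dots$, independent of one another and of the data. Put
$$
\Gamma_n=TQ+\sum_{i=1}^nW_i\delta_{X_i},\qquad F^{(n)}=\Gamma_n/\Gamma_n(\mathcal X). \tag{4}
$$
For fixed data, $\Gamma_n$ gives the cells of any finite measurable partition independent gamma masses, with shapes given by $\alpha+\sum_{i\le n}\delta_{X_i}$. Thus $F^{(n)}$ has law $\Pi_n$, by the definition of the Dirichlet process.

For $t\in\{a,b\}$, the number $h_Q(t)$ is almost surely finite by (E1). Under the joint law of the data and the weights, the variables $W_ig(X_i,t)$ are independent, identically distributed and integrable, with mean $h_0(t)$. By the strong law,
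$$
\frac1n\int g(x,t)\,d\Gamma_n(x)=\frac{T\,h_Q(t)}n+\frac1n\sum_{i=1}^nW_i\,g(X_i,t)\longrightarrow h_0(t)\quad\text{almost surely.} \tag{5}
$$
The left side is a positive multiple of $h_{F^{(n)}}(t)$. So by (E2), almost surely $F^{(n)}\in A$ for all large $n$. By Fubini's theorem this remains true with the data fixed, for almost every data sequence. Bounded convergence gives $\Pi_n(A)\to1$. $\blacksquare$

### Systems of equations: proof of the Proposition

Let $D$ be a small closed ball about $\theta_0$. In both cases $h_0$ is continuous on $D$ by dominated convergence, and $\eta=\min_{\partial D}|h_0|>0$. Now take
$$
A=\{F\in\mathcal F:\ h_F\text{ is continuous on }D\text{ and }\sup\nolimits_D|h_F-h_0|<\eta\}.
$$
The Brouwer degree is constant along homotopies with no boundary zero, and a map of nonzero degree has a zero (Deimling, 1985, Chapter 1). Applying this to the segment from $h_0$ to $h_F$ shows that $\theta(F)\in D$ for every $F\in A$.

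In case (a), suppose that $F_k\to F_0$ weakly and $t_k\to t$ in $D$. Then $F_k\otimes\delta_{t_k}\to F_0\otimes\delta_t$ weakly, so $h_{F_k}(t_k)\to h_0(t)$. By compactness, $h_{F_k}\to h_0$ uniformly on $D$. As the weak topology is metrizable, $A$ is a weak neighbourhood of $F_0$.

In case (b), we use the strong law for independent, identically distributed elements of a separable Banach space with integrable norm (Mourier, 1953). Applied in $C(D;\mathbb R^d)$, it shows that (5) holds uniformly on $D$. Since $\Gamma_n(\mathcal X)/n\to1$, almost surely $F^{(n)}\in A$ for all large $n$, and we conclude as before. $\blacksquare$

## Appendix B Details regarding Sections 2.2 and 2.3

All three proposals below are dominated.

**Model B.1** (Failure without (3), weakly consistent proposal). Let $\mathcal X=[0,3]$ and $g(x,t)=t-2x$. Let $\mathcal F$ consist of the uniform laws on $[0,t]$ for $0<t<3$, so that $\theta=t$. Give $t$ the uniform prior on $(0,1)\cup(2,3)$, and let $\theta_0=1$. Take $m(t)=\exp\{-(t-1)^{-2}\}$ for $t\ne1$, and $m(1)=1$.

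With $D_n=1-\max_{i\le n}X_i$, the proposal posterior density is proportional to $t^{-n}$ on $(1-D_n,1)\cup(2,3)$. We have
$$
\Pr(D_n<n^{-3})\le n^{-2},\qquad \Pr(D_n>n^{-2/3})\le e^{-n^{1/3}}.
$$
By the Borel–Cantelli lemma, almost surely $n^{-3}\le D_n\le n^{-2/3}$ for large $n$. The odds of $(2,3)$ under $\Pi_n$ are then at most $n^32^{-n}$, so the proposal is both weakly consistent and consistent for $\theta$. Under $\Pi_n^\star$ the same odds are eventually at least
$$
\frac{e^{-1}3^{-n}}{2^n\exp(-n^{4/3})}\longrightarrow\infty .
$$

**Model B.2** (Failure without (3), Dirichlet process proposal). Let $\alpha$ be the law of a standard Cauchy variable rounded to the nearest integer. Let $\theta$ be the mean, defined on the laws on $\mathbb Z$ with a finite first moment, and let $F_0=\delta_0$. Take $m(t)=\min(t^2,1)$ for $t\ne0$, and $m(0)=1$. By (4), $\theta(F^{(n)})=V_nY$, where $V_n=T/\Gamma_n(\mathcal X)\in(0,1)$ is independent of $Y=\theta(Q)$.

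By stick-breaking (Sethuraman, 1994), $Q$ places weights $w_j$, with $\mathrm Ew_j=2^{-j}$, at the rounded values of independent standard Cauchy variables $C_j$ that are independent of the weights. The series $\sum_j w_jC_j$ converges absolutely because $\mathrm E\sum_j(w_j|C_j|)^{1/2}<\infty$. Its sum is standard Cauchy given the weights, and differs from $Y$ by at most $1/2$. Hence there are constants $c,K>0$ with
$$
\Pr(|Y|>y)\le K/y\quad(y>0),\qquad \Pr(|Y|>y)\ge c/y\quad(y\ge1).
$$
Also $\Pr(Y=0)=0$, since $TY=\sum_k k\,\Gamma_0(\{k\})$ has an independent, continuously distributed summand. It follows that
$$
Z_n=\int_0^1\Pr(V_n|Y|>\sqrt u)\,du\le2K\,\mathrm EV_n,\qquad \Pi_n(|\theta|>1)\ge c\,\mathrm EV_n .
$$
Thus $\Pi_n^\star(|\theta|>1)\ge c/(2K)$ for all $n$, although the proposal is consistent by part 3(b).

**Model B.3** (Failure for a system without an envelope). Let $\mathcal F$ consist of all laws on $\{0,1,2,\dots\}$, with $\alpha(\{k\})=2^{-k}$, $F_0=\delta_0$ and $m=1$. Choose $\epsilon_k>0$ with $\Pr\{\Gamma_0(\{k\})<\epsilon_k\}\le2^{-k}$, and a continuous $\psi$ with $\mathbf 1_{[1,2]}\le\psi\le\mathbf 1_{[1/2,3]}$. For $t\in\mathbb R^2$, set
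$$
g(k,t)=\big(t_1-k\psi(kt_2)/\epsilon_k,\ \ t_2-\mathbf 1[k\ge1]\big).
$$
This function is continuous, it is bounded in $k$ for each $t$, and $h_0(t)=t$. Every $F$ has the unique root
$$
\theta_2=F(\{1,2,\dots\}),\qquad \theta_1=\sum_kF(\{k\})\,k\psi(k\theta_2)/\epsilon_k .
$$
Put $R=\Gamma_0(\{1,2,\dots\})$, $S_n=\Gamma_n(\mathcal X)$ and $k_n=\lceil S_n/R\rceil$. Then $\theta_2(F^{(n)})=R/S_n$, so $k_n\theta_2(F^{(n)})\in[1,2]$. Since $k_n\to\infty$, the Borel–Cantelli lemma gives $\Gamma_0(\{k_n\})\ge\epsilon_{k_n}$ for large $n$, almost surely. For such $n$,
$$
\theta_1(F^{(n)})\ge k_n/S_n\ge1/R .
$$
By Fatou's lemma, $\liminf_n\Pi_n(\theta_1>1)\ge\Pr(R<1)>0$, whereas $\theta_0=(0,0)$.
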